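\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tg}{\tilde g}
\newcommand{\ta}{{\tilde\alpha}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{An elementary regret analysis for time-varying bilevel problems}
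\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
W-SparQ-BL, due to Mauduit, Berthier and Simonetto, is a Gaussian process method for bilevel problems whose lower level is unknown and changes with time. Its regret analysis rests on earlier results about heteroscedastic confidence bounds and sparse variational inference. We give a direct analysis based on one least-squares identity and two determinant computations.
The original theorem is false as printed, so what we prove is a corrected statement. It has the same rate, query budget and range of the window exponent. It takes the additional queries to be exact, assumes the norm bound that the algorithm needs as an input, and includes an explicit drift term. That term is bounded under the independence assumption on which the original proof relies. Short counterexamples explain each correction. For noisy additional queries, the same argument gives a bound of the same form with a larger budget, and we show that a larger budget is needed.
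\end{abstract}

\section{Introduction}

A decision maker often knows how its payoff depends on the reaction of another agent, but not how that agent will react. A road operator, for example, can compute its income from the tolls and the traffic, while the effect of tolls on traffic has to be learned and changes over the seasons. If the reaction minimizes a hidden objective, this is a time-varying bilevel problem. In this work, we revisit the regret guarantee given for such problems by \citet{mbs26}.

\paragraph{Optimism with Gaussian processes.}
\textbf{GP-UCB} \citep{srinivas} plays the action with the largest upper confidence bound under a Gaussian process (GP) model, and its regret is governed by the maximum information gain $\gamma_T$. \citet{sessa} place the GP on the opponent's response and maximize the known reward over the resulting confidence set. When observations are exact, the confidence bound is deterministic and its width parameter can be held constant \citep{lyu,iwazaki}.

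\paragraph{Windows and additional queries.}
To follow a moving objective, \textbf{W-SparQ-GP-UCB} \citep{mbs25} cuts time into windows. When a window opens, it drops its data and queries again a few past actions, drawn from a determinantal point process (DPP). \textbf{W-SparQ-BL} is the bilevel version. For a Mat\'ern-$\nu$ kernel on $\R^d$, a response in $\R^m$, windows of length about $t^\ta$ and $Q_t=\mathcal O(t^{2d/(2\nu-d)})$ queries per window, the main theorem of \citet[Theorem~3.7]{mbs26} asserts that, with probability $1-\delta$, the dynamic regret satisfies
\begin{equation}\label{eq:target}
R_T=\mathcal O\Big(m\sqrt{T^{\ta+1}\gamma_T\big(\gamma_{Q_T}+\log\tfrac1\delta\big)}\Big)
\qquad\text{whenever}\quad \ta<\frac{2\nu-d(d+1)}{4\nu+2d(d+1)}.
\end{equation}

\paragraph{The existing argument and its limitations.}
The proof of \eqref{eq:target} applies the analysis of \citet{mbs25} to each coordinate. That analysis is written for the squared exponential kernel. It builds on the self-normalized inequality of \citet{kirschner}, the heteroscedastic regret analysis of \citet{makarova}, and the sparse variational approximations of \citet{burt}. We know of no other proof. The statement also leaves open how accurate the additional queries are and which temporal model is in force, and its truth depends on both.

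\paragraph{Contributions.}
Our results, summarized in Table~\ref{tab:summary}, are the following.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove \eqref{eq:target} for W-SparQ-BL with exact additional queries, up to an explicit drift term (Theorem~\ref{thm:main}). The term is absorbed under the temporal model of \citet{mbs25} (Corollary~\ref{cor:indep}). The proof uses none of the three tools above. Its idea is that the noisy data gathered inside a window have so little weight that their errors can simply be added in absolute value.
\item We then treat noisy additional queries by the same argument, querying one action from each past window (Theorem~\ref{thm:noisy}).
\item In Section~\ref{sec:limits}, we show that the literal statement cannot be proved. The bound fails for noisy queries at the original budget, it fails for drift that is only assumed sub-Gaussian, and the original hypotheses do not place the response in the kernel's function space.
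\end{itemize}

\begin{table}[h]
\centering
\caption{Status of the bound \eqref{eq:target} for responses of bounded kernel norm.}\label{tab:summary}
\smallskip
\begin{tabular}{l|l|l}
Additional queries & Number per window & Status \\ \hline
Exact & $t^{2d/(2\nu-d)}$ & \textbf{Holds, with drift term} (Theorem~\ref{thm:main})\\
Noisy & $t^{1-\ta}$ & \textbf{Holds, with drift term} (Theorem~\ref{thm:noisy})\\
Noisy & $t^{2d/(2\nu-d)}$ & Fails, even with no drift (Proposition~\ref{prop:noisy})\\
Either & Any & Drift can force linear regret (Proposition~\ref{prop:drift})\\ \hline
\end{tabular}
\end{table}

\section{Time-varying bilevel optimization with additional queries}\label{sec:main}

\subsection{Problem formulation}

Let $\X\subset\R^d$ and $\Y\subset\R^m$ be convex and compact, with $\X$ not a single point. The lower-level objective $g_t$ is unknown and strongly convex in $y$, and it defines the response $\tg_t(x)=\argmin_{y\in\Y}g_t(x,y)$. In round $t$ the learner plays $x_t$ and sees $y_t=\tg_t(x_t)+\varepsilon_t$. For a known reward $f$, the dynamic regret is
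\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\X}f(x,\tg_t(x))-f(x_t,\tg_t(x_t)).
\]

Let $k$ be a Mat\'ern-$\nu$ kernel with $k(x,x)=1$, let $(\Hk,\|\cdot\|)$ be its reproducing kernel Hilbert space (RKHS) on $\X$, and put $\phi(x)=k(x,\cdot)$ and $\kappa=\nu+d/2$. We use the following standard facts \citep[Chapters~6 and~10]{wendland}. The kernel is strictly positive definite. Its RKHS on $\R^d$ is the Sobolev space $H^\kappa(\R^d)$ with an equivalent norm. The space $\Hk$ consists of the restrictions to $\X$, each normed by its smallest extension. The maximum information gain is
\[
\gamma_n=\max_{a_1,\dots,a_n\in\X}\tfrac12\log\det\big(I+\sigma^{-2}[k(a_i,a_l)]_{i,l}\big),\qquad\gamma_0=0 .
\]

\begin{assumption}\label{ass}
There are $B,L_f,\sigma>0$ such that:
\begin{enumerate}
\item[(A1)] \textbf{Response:} $\|\tg_t^i\|\le B$ for all rounds $t$ and coordinates $i$.
\item[(A2)] \textbf{Reward:} $f$ is $L_f$-Lipschitz on $\X\times\R^m$ for $\|\cdot\|_1$.
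\item[(A3)] \textbf{Noise:} given the past, each $\varepsilon_t^i$ is centered and sub-Gaussian with variance proxy $\sigma^2$.
\end{enumerate}
\end{assumption}

The confidence widths of \citet{mbs26} are of the form $B$ plus a nonnegative term, so (A1) holds whenever their algorithm is defined. Throughout, $c$ and $C$ denote positive constants that may depend on $\X,k,B,L_f,\sigma,\ta$, but not on $T$, $m$ or $\delta$.

\subsection{W-SparQ-BL}

Fix $\nu>d/2$ and $0\le\ta<1$. This includes all pairs $(\nu,\ta)$ with $\ta\ge0$ allowed in \eqref{eq:target}. Define
\[
t_1=1,\qquad t_{j+1}=t_j+\lfloor t_j^\ta\rfloor+1,\qquad \W_j=\{t_j+1,\dots,t_{j+1}\},\qquad Q_t=\lceil t^{2d/(2\nu-d)}\rceil .
\]
For points with Gram matrix $K$, the $Q$-DPP selects a subset $S$ of size $Q$ with probability proportional to $\det K_S$. If there are at most $Q$ distinct points, it returns them all.

\begin{algorithm}[h]
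\caption{W-SparQ-BL \citep{mbs26}, with exact additional queries}\label{alg}
\begin{algorithmic}[1]
\State Play any $x_1$
\For{$j=1,2,\dots$}
\State Draw $S_j$ from the $Q_{t_j}$-DPP on $x_1,\dots,x_{t_j}$ and query $\tg_{t_j}$ on $S_j$
\For{$t\in\W_j$}
\State \parbox[t]{0.84\linewidth}{In each coordinate, condition $\mathcal{GP}(0,k)$ on these exact values and on $(x_s,y_s)$, $t_j<s<t$, with noise variances $\lambda_{s,t}\ge\sigma^2(t-s)$. Call the mean $\mu_t^i$ and the standard deviation $\sigma_t$\strut}
\State Set $\U_t(x)=\prod_{i=1}^m[\mu_t^i(x)-\beta_t\sigma_t(x),\ \mu_t^i(x)+\beta_t\sigma_t(x)]$
\State Play $x_t\in\argmax_{x\in\X}\max_{y\in\U_t(x)}f(x,y)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.}
Algorithm~\ref{alg} settles two points of the original description. First, an additional query returns the response itself, as written in Section~2.2 of \citet{mbs26}, and the answer is treated as exact for the whole window. Second, the W-SparQ methods give an observation of age $n$ the variance $\sigma^2(1+n^\alpha)$ and use windows of length about $t^{\ta/\alpha}$. The query count stated after the original theorem corresponds to the tuning $\alpha=1$, which we adopt. The proof of Theorem~\ref{thm:main} applies verbatim to any tuning $\alpha\ge1$; we do not analyze the tunings $\alpha<1$.

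\subsection{Dynamic regret analysis}

We impose no stochastic model on the drift, and measure it from the most recent query time:
\[
\Delta_t=\sup_{x\in\X}\|\tg_t(x)-\tg_{t_j}(x)\|_1\quad(t\in\W_j),\qquad D_T=\sum_{t=2}^T\Delta_t .
\]

\begin{theorem}[Regret of W-SparQ-BL]\label{thm:main}
Let Assumption~\ref{ass} hold, let $T\ge2$ and $0<\delta<1$, and suppose $B\le\beta_t\le\bar\beta$ for $t\le T$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_T\le Cm\Big(\bar\beta+\log T+\sqrt{\log\tfrac1\delta}\Big)\sqrt{T^{\ta+1}\gamma_T}+2L_fD_T .
\end{equation}
In particular, if $\bar\beta^2=\mathcal O(\gamma_{Q_T}+\log\frac1\delta)$, then
\begin{equation}\label{eq:main2}
R_T\le\mathcal O\Big(m\sqrt{T^{\ta+1}\gamma_T\big(\gamma_{Q_T}+\log\tfrac1\delta\big)}\Big)+2L_fD_T .
\end{equation}
\end{theorem}

Proofs are collected in Appendix~\ref{app}. The condition on $\bar\beta$ is the order of magnitude used in the original analysis. The constant choice $\beta_t=B$ is allowed too, and it replaces the polynomial factor $\gamma_{Q_T}$ by $\log^2T$.

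The original proof inherits the temporal model of \citet[Assumption~2]{mbs25}, in which the differences between past functions and the current one are centered and independent. Under that model we recover \eqref{eq:target} as stated.

\begin{corollary}[Independent drift]\label{cor:indep}
In the setting of \eqref{eq:main2}, suppose that for all $x,i,t$ the variables $\tg_s^i(x)-\tg_t^i(x)$, $s<t$, are centered and independent. Then $D_T\le4mB$ almost surely, and \eqref{eq:target} holds with probability at least $1-\delta$.
\end{corollary}

\paragraph{Remark.}
The proof shows that this model is degenerate: it forces $\tg_t=\tg_3$ for all $t\ge3$. Theorem~\ref{thm:main} also covers responses that keep moving. If $V_T=\sum_{t<T}\sup_x\|\tg_{t+1}(x)-\tg_t(x)\|_1$, then $D_T\le2T^\ta V_T$. So \eqref{eq:target} holds for arbitrary drift with $V_T=\mathcal O(T^{(1-\ta)/2})$.

\subsection{Noisy additional queries}

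Suppose now that the answers to additional queries carry fresh independent noise as in (A3), and that the posterior gives them variance $\sigma^2$. We replace the DPP by the list $S_j=(z_1,\dots,z_{j-1})$, where $z_l$ is an action of window $l$ with the largest posterior variance given the queries at $S_l$ alone.

\begin{theorem}[Regret with noisy queries]\label{thm:noisy}
Let Assumption~\ref{ass} hold, and let $J=\Theta(T^{1-\ta})$ be the number of $j$ with $t_j<T$. Take $\beta_t=B+\sqrt{2\gamma_{j-1}+2\log(4mj^2/\delta)}$ for $t\in\W_j$. This variant makes fewer than $J$ queries per window and, with probability at least $1-\delta$,
\[
R_T\le Cm\sqrt{T^{\ta+1}\gamma_J\big(\gamma_J+\log\tfrac m\delta\big)}+2L_fD_T .
\]
\end{theorem}

For fixed $m$, this gives \eqref{eq:main2} with the budget $J$ in place of $Q_T$, since $\gamma_J\le\gamma_T$.

\section{Limits of the original statement}\label{sec:limits}

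The printed hypotheses of \citet[Theorem~3.7]{mbs26} are that $f$ is Lipschitz and that the $g_t$ are uniformly strongly convex in $y$ and uniformly bounded in $H^{\kappa+1}(\X\times\Y)$. The three examples below satisfy them. They have $d=m=1$, and we take $\nu=21/2$ and $\ta=1/10$, which is below the threshold $19/46$. Then $Q_t=\lceil t^{1/10}\rceil$ and $\gamma_n=\mathcal O(n^{2/23}\log n)$ \citep[Theorem~5]{srinivas}. For fixed $\delta$, the bound \eqref{eq:target} would therefore give $R_T=\mathcal O(T^{3/5})$.

\begin{proposition}[Few noisy queries do not suffice]\label{prop:noisy}
Let $\X=[0,1]$, $\Y=[-1,1]$, $g_t(x,y)=y^2/2$ and $f(x,y)=2\min(x,|y|)-x$. Suppose that $\beta_t\ge B>0$ and that the posterior of round $t$ uses at most $n_t$ observations, each assigned a variance at least $\sigma^2$. Then, whatever the data, the optimistic rule has
\[
r_t\ge\min\big\{1,\ B(1+n_t/\sigma^2)^{-1/2}\big\}.
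\]
\end{proposition}

With noisy queries, W-SparQ-BL has $n_t=\mathcal O(t^{1/10})$, so $R_T\ge cT^{19/20}$ on this stationary problem. The same happens if exact answers are assigned a variance at least $\sigma^2$ once they are one round old. In general, \eqref{eq:target} requires $\max_{t\le T}n_t$ to reach $T^{1-\ta}$ up to information gain factors, which is the budget of Theorem~\ref{thm:noisy}.

Next, the drift term cannot be dropped under Assumption~A.2 of \citet{mbs26}, which asks for sub-Gaussian differences without independence. The example is the usual obstruction in non-stationary optimization \citep[cf.][]{besbes}.

\begin{proposition}[Sub-Gaussian drift does not suffice]\label{prop:drift}
Let $\X=\Y=[-1,1]$, $f(x,y)=xy$ and $g_t(x,y)=(y-a\theta_t)^2/2$, where $a=\min(1,\sigma)/2$ and the $\theta_t$ are independent uniform signs. Then \textup{(A1)} holds, and every $\tg_s(x)-\tg_t(x)$ is centered and sub-Gaussian with proxy $\sigma^2$. Yet any learner that chooses $x_t$ before receiving information on $g_t$ has $\mathbb P(R_T\ge aT/2)\ge1/3$.
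\end{proposition}

Finally, Proposition~3.5 of \citet{mbs26} derives (A1) from the printed hypotheses. This implication fails, but a stronger condition restores it.

\begin{proposition}[Regularity of the response]\label{prop:rkhs}
\textup{(i)} For $g_t(x,y)=(y-x)^2/2$ on $[-1,1]\times[0,1]$ and any $\nu>1$, the response is not in $\Hk$.

\textup{(ii)} For general $d,m,\nu$, let $\X$ have nonempty interior and let the $g_t$ be uniformly strongly convex in $y$. Suppose they are $C^{\lceil\kappa\rceil+1}$ near $\X\times\Y$, with derivatives up to that order uniformly bounded. If $\tg_t(x)$ is always interior to $\Y$, then \textup{(A1)} holds.
\end{proposition}

\section{Conclusion}

With exact additional queries, W-SparQ-BL behaves like noise-free GP-UCB updated once per window, and its regret bound follows from elementary linear algebra. The counterexamples show what this guarantee depends on. A small set of query points can describe where the learner has been, but noisy answers at those points cannot replace the precision of the discarded data. Drift that occurs after the latest query must also be paid for. We leave open what rate can be reached when constraints on the lower level make the response nonsmooth.

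\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Belabbas and Wolfe(2009)]{belabbas}
M.-A. Belabbas and P.~J. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. \emph{PNAS}, 106, 2009.

\bibitem[Besbes et~al.(2015)]{besbes}
O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63, 2015.

\bibitem[Bogunovic et~al.(2020)]{bogunovic}
I.~Bogunovic, A.~Krause, and J.~Scarlett. Corruption-tolerant Gaussian process bandit optimization. \emph{AISTATS}, 2020.

\bibitem[Burt et~al.(2020)]{burt}
D.~R. Burt, C.~E. Rasmussen, and M.~van~der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR}, 21, 2020.

\bibitem[Deshpande et~al.(2006)]{deshpande}
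A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem[Huang et~al.(2021)]{huang}
K.~Huang, S.~M. Kakade, J.~D. Lee, and Q.~Lei. A short note on the relationship of information gain and eluder dimension. arXiv:2107.02377, 2021.

\bibitem[Iwazaki(2025)]{iwazaki}
S.~Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. \emph{NeurIPS}, 2025. arXiv:2502.19006.

\bibitem[Kirschner and Krause(2018)]{kirschner}
J.~Kirschner and A.~Krause. Information directed sampling and bandits with heteroscedastic noise. \emph{COLT}, 2018.

\bibitem[Lyu et~al.(2019)]{lyu}
Y.~Lyu, Y.~Yuan, and I.~W. Tsang. Efficient batch black-box optimization with deterministic regret bounds. arXiv preprint, 2019.

\bibitem[Makarova et~al.(2021)]{makarova}
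A.~Makarova, I.~Usmanova, I.~Bogunovic, and A.~Krause. Risk-averse heteroscedastic Bayesian optimization. \emph{NeurIPS}, 2021.

\bibitem[Mauduit et~al.(2025)]{mbs25}
E.~Mauduit, E.~Berthier, and A.~Simonetto. No-regret Gaussian process optimization of time-varying functions. arXiv:2512.00517, 2025.

\bibitem[Mauduit et~al.(2026)]{mbs26}
E.~Mauduit, E.~Berthier, and A.~Simonetto. No-regret optimization of time-varying bilevel problems. arXiv:2605.20962, 2026.

\bibitem[Russo and Van~Roy(2013)]{russo}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Sessa et~al.(2020)]{sessa}
P.~G. Sessa, I.~Bogunovic, M.~Kamgarpour, and A.~Krause. Learning to play sequential games versus unknown opponents. \emph{NeurIPS}, 2020.

\bibitem[Srinivas et~al.(2012)]{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory}, 58, 2012.

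\bibitem[Wendland(2004)]{wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\end{thebibliography}

\appendix

\section{Proofs of the results}\label{app}

We first record two known facts about the kernel, with proofs for completeness. The determinant computation in (a) is due to \citet{deshpande} and \citet{belabbas}, and \citet{burt} also combine it with eigenvalue decay. In Theorem~\ref{thm:main}, part (b) serves only to rewrite \eqref{eq:main} as \eqref{eq:main2}.

\begin{lemma}\label{lem}
\textup{(a)} If $S$ is drawn from the $Q_t$-DPP on any $x_1,\dots,x_t\in\X$, then
\[
\E\sum_{s\le t}\dist\big(\phi(x_s),\spn\phi(S)\big)^2\le C/t .
\]
\textup{(b)} For all $n\ge1$, $\gamma_n\ge c\,n^c$.
\end{lemma}

\begin{proof}
(a) Write $Q=Q_t$. We may assume there are more than $Q$ distinct points, since otherwise the sum is zero. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of the Gram matrix $K$. Then $P_q=\sum_{|S|=q}\det K_S$ is their $q$-th elementary symmetric polynomial. Adding a point to $S$ multiplies $\det K_S$ by the squared distance of its feature to $\spn\phi(S)$. So the expectation equals
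\[
(Q+1)\frac{P_{Q+1}}{P_Q}\le(Q+1)\sum_{i>Q}\ell_i\le(Q+1)\sum_{s\le t}\dist(\phi(x_s),F)^2
\]
for any subspace $F$ of dimension at most $Q$. The first inequality holds because the largest of $Q+1$ distinct indices exceeds $Q$. The second is the optimality of principal components.

To choose $F$, take the minimal extension of $u\in\Hk$ and multiply it by a fixed smooth cutoff equal to $1$ on $\X$. This is a bounded linear map into the periodic space $H^\kappa$ of a large cube. Let $\hat u_n$, $n\in\mathbb Z^d$, be the Fourier coefficients of the image, and let $N=\lfloor(Q^{1/d}+1)/2\rfloor$. The conditions $\hat u_n=0$ for $|n|_\infty<N$ define a closed subspace $F^\perp$ of real codimension at most $(2N-1)^d\le Q$. For a unit vector $u\in F^\perp$, Cauchy--Schwarz gives
\[
|u(x)|^2\le C\sum_{|n|_\infty\ge N}|n|^{-2\kappa}\le CQ^{-2\nu/d}.
\]
Hence $\dist(\phi(x),F)^2\le CQ^{-2\nu/d}$, and the expectation is at most $CtQ^{-(2\nu-d)/d}\le C/t$.

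(b) Let $\rho=\lceil\kappa\rceil$. Take $q$ equally spaced points $a_i$ on a fixed segment of $\X$, with Gram matrix $K$. Rescaling a smooth bump gives disjointly supported $\chi_i$ with $\chi_i(a_i)=1$ and $\|\sum_iv_i\chi_i\|\le Cq^\rho\|v\|_2$ for $v\in\R^q$. Then
\[
\|v\|_2^2=\Big\langle\sum_iv_i\chi_i,\sum_iv_i\phi(a_i)\Big\rangle\le Cq^\rho\|v\|_2\sqrt{v^\top Kv},
\]
so $q^{2\rho}K\succeq cI$. Repeating each point $q^{2\rho}$ times yields $\gamma_{q^{2\rho+1}}\ge cq$, and $\gamma_n$ is nondecreasing.
\end{proof}

In the next proof, Step~1 treats observation errors as arbitrary perturbations, in the spirit of corruption-tolerant analyses \citep{bogunovic}. Step~2 combines the determinant potential of \citet{srinivas} with the Cauchy--Schwarz argument that bounds eluder dimension by information gain \citep{russo,huang}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ be the number of $j$ with $t_j<T$, and truncate the last window at $T$. By (A1) and (A2), $r_t\le Cm$ in every round. We may thus assume $\log(1/\delta)\le T$, as \eqref{eq:main} is trivial otherwise. Let $\Pi_j$ be the orthogonal projection onto $\spn\phi(S_j)$, and put
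\[
\psi_j(x)=\phi(x)-\Pi_j\phi(x),\qquad p_j(x)=\|\psi_j(x)\|\le1 .
\]

\textbf{Step 1: Regret within a window.}
Fix $t\in\W_j$. Write $h=\tg_{t_j}$ and $e_s=y_s-h(x_s)$, and let $s$ range over $t_j<s<t$. Conditioning on the exact values gives a GP with mean $\Pi_jh^i$ and covariance $\langle\psi_j(x),\psi_j(x')\rangle$. The remaining update is ridge regression, with features $\psi_j$, on the residuals $y_s^i-(\Pi_jh^i)(x_s)=\langle h^i,\psi_j(x_s)\rangle+e_s^i$. With $M=I+\sum_s\lambda_{s,t}^{-1}\psi_j(x_s)\otimes\psi_j(x_s)$, we therefore have $\sigma_t^2(x)=\langle\psi_j(x),M^{-1}\psi_j(x)\rangle$ and
\begin{equation}\label{eq:identity}
\mu_t^i(x)-h^i(x)=\Big\langle\psi_j(x),\,M^{-1}\Big(-h^i+\sum_s\frac{e_s^i}{\lambda_{s,t}}\psi_j(x_s)\Big)\Big\rangle .
\end{equation}
Since $M\succeq I$, we have $\sigma_t\le p_j\le1$ and $|\langle\psi_j(x),M^{-1}v\rangle|\le\sigma_t(x)\|v\|$. The term $h^i$ thus contributes at most $\beta_t\sigma_t(x)$ to \eqref{eq:identity}. It follows that, for every $x$, the $\ell_1$ distance from $\tg_t(x)$ to the box $\U_t(x)$ is at most
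\[
b_t=\Delta_t+\sum_s\frac{\|e_s\|_1\,p_j(x_s)}{\sigma^2(t-s)} .
\]
The box $\U_t(x_t)$ has $\ell_1$ diameter at most $2m\bar\beta p_j(x_t)$. By the choice of $x_t$, for every $x$,
\[
f(x,\tg_t(x))\le\max_{y\in\U_t(x_t)}f(x_t,y)+L_fb_t\le f(x_t,\tg_t(x_t))+2L_f\big(m\bar\beta p_j(x_t)+b_t\big).
\]
We sum over the window, using $\sum_{t=s+1}^T(t-s)^{-1}\le1+\log T$ and $\|e_s\|_1\le2mB+\|\varepsilon_s\|_1$:
\begin{equation}\label{eq:window}
\sum_{t\in\W_j}r_t\le2L_f\sum_{t\in\W_j}\big(G_t\,p_j(x_t)+\Delta_t\big),
\qquad G_t=m\bar\beta+\frac{1+\log T}{\sigma^2}\big(2mB+\|\varepsilon_t\|_1\big).
\end{equation}

\textbf{Step 2: One action per window.}
Let $z_j$ maximize $p_j$ among the actions played in $\W_j$, and set
\[
A_j=I+\sigma^{-2}\sum_{l<j}\phi(z_l)\otimes\phi(z_l),\qquad w_j=\langle\phi(z_j),A_j^{-1}\phi(z_j)\rangle\in[0,1].
\]
Since $\det A_{j+1}=(1+\sigma^{-2}w_j)\det A_j$,
\begin{equation}\label{eq:potential}
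\sum_{j\le J}w_j\le C\sum_{j\le J}\log(1+\sigma^{-2}w_j)=C\log\det A_{J+1}\le 2C\gamma_J .
\end{equation}
Call window $j$ \emph{good} if $\sum_{s\le t_j}p_j(x_s)^2\le\sigma^2$, and \emph{bad} otherwise. For $u=\psi_j(z_j)$ we have $|\langle u,\phi(x)\rangle|\le\|u\|p_j(x)$. The points $z_l$, $l<j$, were played at distinct times up to $t_j$, so a good window has $\langle u,A_ju\rangle\le2\|u\|^2$. Then
\[
\|u\|^4=\langle u,\phi(z_j)\rangle^2\le\langle u,A_ju\rangle\,w_j\le2\|u\|^2w_j,
\]
that is, $p_j(z_j)^2\le2w_j$. As each window has at most $2T^\ta$ rounds, \eqref{eq:potential} gives
\begin{equation}\label{eq:variance}
\sum_{j\text{ good}}\ \sum_{t\in\W_j}p_j(x_t)^2\le CT^\ta\gamma_J .
\end{equation}

\textbf{Step 3: Regret of the good windows.}
By (A3), $\E[\exp((\varepsilon_t^i)^2/4\sigma^2)\mid\text{past}]\le\sqrt2$. By convexity, the same holds with $\|\varepsilon_t\|_1/m$ in place of $\varepsilon_t^i$. Multiplying over $t$ and applying Markov's inequality, with probability at least $1-\delta/2$,
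\[
\sum_{t\le T}\|\varepsilon_t\|_1^2\le4\sigma^2m^2\big(T+\log\tfrac2\delta\big)\le Cm^2T .
\]
On this event $\sum_tG_t^2\le Cm^2T(\bar\beta+\log T)^2$. By \eqref{eq:window}, \eqref{eq:variance} and Cauchy--Schwarz, the good windows cost at most
\begin{equation}\label{eq:good}
Cm(\bar\beta+\log T)\sqrt{T^{\ta+1}\gamma_J}+2L_fD_T .
\end{equation}

\textbf{Step 4: Regret of the bad windows.}
By Lemma~\ref{lem}(a) and Markov's inequality, window $j$ is bad with probability at most $C/t_j$, given everything before the draw of $S_j$. The number $Z$ of bad windows therefore satisfies $\E e^Z\le\prod_{j\le J}(1+2C/t_j)\le e^{2C(1+\log T)}$. So $Z\le C\log T+\log(2/\delta)$ with probability at least $1-\delta/2$. Round $1$ and the bad windows then cost at most
\[
Cm\min\{T,\,T^\ta(Z+1)\}\le Cm\sqrt{T^{\ta+1}(Z+1)}\le Cm\sqrt{T^{\ta+1}\big(\log T+\log\tfrac1\delta\big)} .
\]
Adding this to \eqref{eq:good} proves \eqref{eq:main}, because $0<\gamma_1\le\gamma_J\le\gamma_T$. Finally, Lemma~\ref{lem}(b) gives $\log^2T\le C\gamma_{Q_T}$, and \eqref{eq:main2} follows.
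\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
Fix $x$, $i$ and $t>3$, and let $v_s=\tg_s^i(x)-\tg_t^i(x)$, which is bounded. Using the hypothesis at time $3$ and then at time $t$,
\[
0=\E[(v_1-v_3)(v_2-v_3)]=\E[v_3^2].
\]
By continuity in $x$, almost surely $\tg_t=\tg_3$ for all $t\ge3$. Since $t_2=3$, we get $D_T\le\Delta_2+\Delta_3\le4mB$, which is absorbed in the first term of \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We repeat the proof of Theorem~\ref{thm:main} with $\psi_j(x)=A_j^{-1/2}\phi(x)$. Now $p_j=\|\psi_j\|$ is the posterior standard deviation given the queries at $S_j$, so the two definitions of $z_j$ agree on completed windows. Moreover $p_j(z_j)^2=w_j$, so \eqref{eq:variance} holds with all windows included and Step~4 is not needed.

Let $\eta_l^i$ be the noise in the answer at $z_l$ at time $t_j$, and let $\xi^i=\sigma^{-2}\sum_{l<j}\eta_l^i\phi(z_l)$. The posterior precision operator is $A_j^{1/2}MA_j^{1/2}$. Hence \eqref{eq:identity} holds with $h^i$ on its right side replaced by $A_j^{-1/2}(h^i-\xi^i)$, and Step~1 goes through if this vector has norm at most $\beta_t$.

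We check this by a fixed-design case of the method of mixtures \citep[see][]{abbasi}. Given the past, $\E\exp(\langle v,\xi^i\rangle-\frac12\langle v,(A_j-I)v\rangle)\le1$ for every $v$. Averaging over a standard Gaussian $v$ in $\spn\phi(S_j)$ gives
\[
\E\exp\big(\tfrac12\|A_j^{-1/2}\xi^i\|^2\big)\le(\det A_j)^{1/2}\le e^{\gamma_{j-1}} .
\]
So $\|A_j^{-1/2}\xi^i\|\le\beta_t-B$ except with probability $\delta/(4mj^2)$. These probabilities sum over $i$ and $j$ to less than $\delta/2$. With Step~3, \eqref{eq:good} then bounds $R_T-r_1$ with probability at least $1-\delta$. By Lemma~\ref{lem}(b), $(\bar\beta+\log T)^2\le C(\gamma_J+\log\frac m\delta)$ for $\bar\beta=\max_{t\le T}\beta_t$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Here $\tg_t=0$ and $f(x,0)=-x$, so $r_t=x_t$. Let $\omega\in(0,1]$ be the claimed lower bound. The posterior precision operator has norm at most $1+n_t/\sigma^2$, so $\beta_t\sigma_t(x)\ge\omega$ for all $x$. The interval $\U_t(\omega)$ thus contains some $y$ with $|y|\ge\omega$, and then $f(\omega,y)=\omega$. Since $f(x,\cdot)\le x$, the optimistic rule must choose $x_t\ge\omega$.
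\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
The response is the constant $a\theta_t$, and constants belong to $\Hk$. The difference $a(\theta_s-\theta_t)$ is centered with proxy $2a^2\le\sigma^2$. We have $r_t=a(1-x_t\theta_t)$ with $x_t$ independent of $\theta_t$, so $\E R_T=aT$. Since $R_T\le2aT$, the probability $p=\mathbb P(R_T\ge aT/2)$ satisfies $1\le2p+(1-p)/2$, whence $p\ge1/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rkhs}]
(i) The response is $\max(x,0)$, whereas $H^{\nu+1/2}(\R)\subset C^1(\R)$ for $\nu>1$.

(ii) Let $\rho=\lceil\kappa\rceil$. An interior minimizer is the unique zero of $\nabla_yg_t(x,\cdot)$. By the implicit function theorem, $\tg_t$ is $C^\rho$ and $D\tg_t=-(\nabla^2_{yy}g_t)^{-1}\nabla^2_{yx}g_t$ along its graph. The inverse is uniformly bounded by strong convexity. Differentiating $\rho-1$ more times bounds the derivatives of $\tg_t$ up to order $\rho$, uniformly in $t$. The responses are therefore bounded in $H^\rho(\X)$. As $\X$ is convex with nonempty interior, they have uniformly bounded extensions in $H^\rho(\R^d)\subset H^\kappa(\R^d)$.
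\end{proof}

\end{document}
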